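# Auxiliary problem principles along a segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Passacantando gave conditions of generalized convexity, monotonicity and hemicontinuity under which an equilibrium problem in $\mathbb R^n$ has the same solutions as its quadratic regularization, or as its regularized Minty problem. This paper gives a short, self-contained proof of both principles under each of their sets of conditions. One lemma about a function on a segment settles all the quasiconvex and quasiconcave cases. The proof of the classical principle no longer passes through a Minty problem, and its lower hemicontinuity assumptions drop out.

**Keywords:** Equilibrium problem; auxiliary problem; Minty problem; explicit quasiconvexity.

**AMS Subject Classification:** 90C33; 26B25.

## 1. Introduction

Many solution methods add a regularizing term to a problem, and they rely on knowing that this does not change the solutions. Statements of this type go back to Cohen for optimization problems and variational inequalities [1, 2], and Mastroeni [3] carried them over to equilibria.

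Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal. The equilibrium problem [4] reads

$$\text{find } x\in C \text{ such that } f(x,y)\ge 0\quad\forall\,y\in C. \tag{EP}$$

For $\alpha\in\mathbb R$ put $f_\alpha(x,y):=f(x,y)+\alpha\|y-x\|^2/2$. The classical and the Minty auxiliary problems have the respective solution sets

$$S_\alpha(f):=\{x\in C: f_\alpha(x,y)\ge0\ \ \forall\,y\in C\},$$

$$M_\alpha(f):=\{x\in C: f_\alpha(y,x)\le0\ \ \forall\,y\in C\}.$$

Thus $S(f):=S_0(f)$ is the solution set of (EP).

The main result of Bigi and Passacantando [5] is a pair of principles comparing $S(f)$ with $S_\alpha(f)$ and with $M_\alpha(f)$. It consists of their Theorems 3.1, 3.2, 4.1 and 4.2 and Corollary 3.3, whose numbers are kept below. In [5] the convex cases of the classical principle are proved by subdifferential calculus and optimality conditions. Each nonconvex case is proved by going to a Minty problem and coming back. This takes two applications of theorems of Castellani and Giuli [6], and a continuity assumption in each variable. I know of no other proof of these cases.

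The aim of this paper is to remove that round trip. Under explicit quasiconvexity and upper hemicontinuity, the usual Minty argument (see [6, 7] and [8, Proposition 3.4]) finds, for a point $x$ that does not solve (EP), a point $y$ with $f(y,x)>0$. Repeating one step of that argument shows more: $f(y,\cdot)$ decreases strictly along the whole segment from $x$ to $y$. Both nonconvex cases follow directly from this observation.

Section 2 proves two lemmas. Section 3 derives the classical principle and Section 4 the Minty principle. Their proofs import only the continuity of real-valued convex functions on $\mathbb R^n$. As a supplement, Section 4 also recovers the existence and uniqueness results of [5].

## 2. Convexity along segments

The terminology is that of [5]. For $x,y\in C$ write $x_t:=(1-t)x+ty$.

**Definition 1.** A function $h:\mathbb R^n\to\mathbb R$ is

- *$\tau$-convex* if $h-\tau\|\cdot\|^2/2$ is convex;
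- *quasiconvex* if $h(x_t)\le\max\{h(x),h(y)\}$ for all $x,y\in C$ and $t\in(0,1)$;
- *explicitly quasiconvex* if, in addition, this inequality is strict whenever $h(x)\ne h(y)$;
- *upper hemicontinuous* if $\limsup_{t\downarrow0}h(x_t)\le h(x)$ for all $x,y\in C$.

Applying these definitions to $-h$ gives the concave notions and lower hemicontinuity. Convexity and concavity refer to $\mathbb R^n$, while the other properties are required only on $C$. A hypothesis on $f(u,\cdot)$ or $f(\cdot,u)$ is always meant for every $u\in C$, and likewise for other bifunctions.

**Definition 2.** Let $\mu\in\mathbb R$. The bifunction $f$ is *$\mu$-monotone* if $f(x,y)+f(y,x)\le-\mu\|y-x\|^2$ for all $x,y\in C$. It is *$\mu$-pseudomonotone* if $f(y,x)\le-\mu\|y-x\|^2$ for all $x,y\in C$ with $f(x,y)\ge0$. It is *$\mu$-quasimonotone* if the last conclusion holds whenever $f(x,y)>0$.

Since $f_\alpha$ is nondecreasing in $\alpha$,

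$$\alpha\le\beta\quad\Longrightarrow\quad S_\alpha(f)\subseteq S_\beta(f)\ \text{ and }\ M_\beta(f)\subseteq M_\alpha(f). \tag{1}$$

In both lemmas, $g$ is any bifunction that vanishes on the diagonal. The first is the standard remark that a quadratic term cannot compensate for a linear one.

**Lemma 2.1.** *If $g(u,\cdot)$ is convex, then $S_\beta(g)\subseteq S(g)$ for every $\beta\in\mathbb R$.*

*Proof.* For $x\in S_\beta(g)$, $y\in C$ and $t\in(0,1)$,

$$0\le g_\beta(x,x_t)\le t\,g(x,y)+\beta t^2\|y-x\|^2/2 .$$

Divide by $t$ and let $t\downarrow0$. □

Explicit quasiconvexity of a function $h$ is used only through the following rule. If $q$ lies strictly between two points $p,r\in C$, then

$$h(q)>h(r)\quad\Longrightarrow\quad h(p)>h(q). \tag{2}$$

Indeed, quasiconvexity forces $h(p)\ge h(q)>h(r)$. The values at the endpoints therefore differ, so the first inequality is strict.

**Lemma 2.2** (Segment lemma). *Let $g(u,\cdot)$ be explicitly quasiconvex and $g(\cdot,u)$ upper hemicontinuous. For every $x\in C\setminus S(g)$ there is $y\in C\setminus\{x\}$ such that $t\mapsto g(y,x_t)$ is strictly decreasing on $[0,1]$. In particular, $g(y,x_t)>0$ for $0\le t<1$.*

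*Proof.* Choose $v\in C$ with $g(x,v)<0$. Upper hemicontinuity gives $y$ strictly between $x$ and $v$ with $g(y,v)<0=g(y,y)$. Let $h=g(y,\cdot)$ and $0\le s<t<1$. Rule (2) for the triple $x_t,y,v$ gives $h(x_t)>h(y)$. For the triple $x_s,x_t,y$ it then gives $h(x_s)>h(x_t)$. □

## 3. Classical auxiliary problems

The next two statements are Theorems 3.1 and 3.2 of [5], with lower hemicontinuity deleted from each condition ii).

**Theorem 3.1.** *For $\alpha>0$:*

*a) $S(f)\subseteq S_\alpha(f)$;*

*b) the two sets are equal in each of these cases:*

- *i) $f(u,\cdot)$ is convex;*
- *ii) $f(u,\cdot)$ is explicitly quasiconvex and $f(\cdot,u)$ is concave.*

*Proof.* Part a) is (1), and case i) is Lemma 2.1.

In case ii), let $x\in C\setminus S(f)$. The concave functions $f(\cdot,u)$ are continuous, so Lemma 2.2 applies to $f$. Take the point $y$ it provides and set $\delta:=f(y,x_{1/2})>0$. For $0<t\le1/2$, concavity of $f(\cdot,x_t)$ gives

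$$0=f(x_t,x_t)\ge(1-t)f(x,x_t)+t\,f(y,x_t)\ge(1-t)f(x,x_t)+\delta t .$$

Hence $f_\alpha(x,x_t)\le-\delta t+\alpha t^2\|y-x\|^2/2$, which is negative for small $t$. So $x\notin S_\alpha(f)$. □

**Theorem 3.2.** *For $\alpha<0$:*

*a) $S_\alpha(f)\subseteq S(f)$;*

*b) the two sets are equal in each of these cases:*

- *i) $f(u,\cdot)$ is $(-\alpha)$-convex;*
- *ii) $f_\alpha(u,\cdot)$ is explicitly quasiconvex, and $f(\cdot,u)$ is explicitly quasiconcave and upper hemicontinuous.*

*Proof.* Part a) is (1), and case i) is Lemma 2.1 with $g=f_\alpha$ and $\beta=-\alpha$.

In case ii), let $x\in C\setminus S_\alpha(f)$ and take $y$ from Lemma 2.2 with $g=f_\alpha$. The midpoint $m=x_{1/2}$ satisfies

$$f(y,m)\ge f_\alpha(y,m)>0=f(m,m).$$

Rule (2) for $h=-f(\cdot,m)$ and the triple $x,m,y$ gives $f(x,m)<0$. So $x\notin S(f)$. □

Together, the two cases i) give the following statement.

**Corollary 3.3** (Classical principle). *If $f(u,\cdot)$ is $\tau$-convex with $\tau\ge0$, then $S_\alpha(f)=S(f)$ for every $\alpha\ge-\tau$.*

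Without lower hemicontinuity, the route through a Minty problem can fail altogether.

**Example 1.** Let $C=[0,1]$, and let $f(x,y)=y-x$ for $y>0$ and $f(x,y)=x-y$ for $y\le0$. Each $f(\cdot,u)$ is affine. For $u\in C$ and $-1\le\alpha\le0$, the function $f_\alpha(u,\cdot)$ is strictly increasing on $(0,1]$, hence explicitly quasiconvex on $C$. Theorems 3.1 and 3.2 give $S_\alpha(f)=S(f)=\{0\}$ for all $\alpha\ge-1$.

However, arbitrarily close to each $x\in C$ there are points $y\in C\setminus\{x\}$ with $f(y,x)=|y-x|$. Thus $M_\beta(f)=\emptyset$ for every $\beta\in\mathbb R$.

## 4. Minty auxiliary problems

The quasiconvex and quasiconcave cases of the Minty principle need Lemma 2.2 only at $t=0$. The remaining cases, namely Theorem 4.1 b) and Theorem 4.2 a), b), already have proofs of a few lines in [5]. Those arguments are included for completeness, and no simplification of them is claimed.

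**Theorem 4.1.** *Let $f(\cdot,u)$ be upper hemicontinuous. Then $M_\alpha(f)\subseteq S(f)$ in each of these cases:*

*a) $f(u,\cdot)$ is explicitly quasiconvex and $\alpha\ge0$;*

*b) $f(u,\cdot)$ is convex and $\alpha$ is arbitrary.*

*Proof.* a) If $x\in C\setminus S(f)$, Lemma 2.2 gives $y\in C$ with $f_\alpha(y,x)\ge f(y,x)>0$.

b) For $x\in M_\alpha(f)$, $y\in C$ and $t\in(0,1)$,

$$0=f(x_t,x_t)\le t\,f(x_t,y)+(1-t)f(x_t,x)\le t\,f(x_t,y)+|\alpha|\,t^2\|y-x\|^2/2 .$$

Divide by $t$ and let $t\downarrow0$. Upper hemicontinuity yields $f(x,y)\ge0$. □

**Theorem 4.2.** *The inclusion $S(f)\subseteq M_\alpha(f)$ holds in each of these cases:*

*a) $f$ is $\mu$-pseudomonotone and $\alpha\le2\mu$;*

*b) $f$ is $\mu$-monotone, $f(u,\cdot)$ is $\tau$-convex with $\tau\ge0$, and $\alpha\le2\mu+\tau$;*

*c) $f(u,\cdot)$ is lower hemicontinuous, $f_\gamma(\cdot,u)$ is explicitly quasiconcave, and $\gamma\ge\max\{0,\alpha\}$;*

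*d) $f(u,\cdot)$ is $\tau$-convex with $\tau\ge0$, $f_\gamma(\cdot,u)$ is explicitly quasiconcave, and $\gamma\ge\max\{-\tau,\alpha\}$.*

*Proof.* Let $x\in S(f)$. By (1), it suffices to treat $\alpha=2\mu$ in a), $\alpha=2\mu+\tau$ in b), and $\alpha=\gamma$ in c) and d).

a) This is immediate from Definition 2.

b) Corollary 3.3 gives $x\in S_{-\tau}(f)$, and $\mu$-monotonicity can be written as

$$f_{2\mu+\tau}(y,x)\le-f_{-\tau}(x,y). \tag{3}$$

c), d) We have $x\in S_\gamma(f)$, by (1) in case c) and by Corollary 3.3 in case d). In case d) the function $f(u,\cdot)$ is convex, hence continuous. So in both cases Lemma 2.2 applies to $g(u,v):=-f_\gamma(v,u)$. If $x$ were outside $M_\gamma(f)=S(g)$, the lemma would give $y\in C$ with $f_\gamma(x,y)=-g(y,x)<0$, a contradiction. □

This completes the proof of both principles. In these proofs, convexity and concavity outside $C$ served only to obtain hemicontinuity in Theorem 3.1 b) ii) and Theorem 4.2 d).

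### 4.1. Existence and uniqueness

In [5] the principles lead to three results on the existence of a unique solution. They are proved, respectively, through an existence theorem of Muu and Quy [9], through directional derivatives of a gap function, and through the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem. One elementary argument covers all three. Its induction adapts the proof of the KKM principle for convex sets by Granas and Lassonde [10].

**Corollary 4.3** (Existence of a unique solution). *Let $f(u,\cdot)$ be $\tau$-convex with $\tau\ge0$, and let $f(\cdot,u)$ be upper hemicontinuous. Let $\beta>-\tau$ satisfy one of these conditions:*

*a) $f$ is $\mu$-monotone and $\beta=2\mu+\tau$;*

*b) $f$ is $\mu$-quasimonotone, $\tau>0$ and $\beta=2\mu$;*

*c) $f_\beta(\cdot,u)$ is quasiconcave.*

*Then (EP) has exactly one solution.*

*Proof.* For $a\in C$ put $h_a:=f_\beta(a,\cdot)$. Since $\beta+\tau>0$, this function is convex and continuous, with compact sublevel sets. For every nonempty finite $A\subseteq C$,

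$$z\in\operatorname{conv}A\quad\Longrightarrow\quad h_a(z)\le0\ \text{ for some }a\in A. \tag{4}$$

In case c) this follows from $\min_{a\in A}f_\beta(a,z)\le f_\beta(z,z)=0$. In the other cases, convexity of $f_{-\tau}(z,\cdot)$ gives $a\in A$ with $f_{-\tau}(z,a)\ge0$. In case a), apply (3). In case b), either $a=z$, or $f(z,a)>0$ and quasimonotonicity applies.

Next we show, by induction on $|A|$, that some $z\in\operatorname{conv}A$ has $h_a(z)\le0$ for all $a\in A$. This is clear for $|A|=1$. For $|A|>1$, let $z$ minimize $\max_{a\in A}h_a$ over $\operatorname{conv}A$, and suppose that the minimum $c$ is positive. Choose $a$ as in (4). The induction hypothesis gives $w\in\operatorname{conv}(A\setminus\{a\})$ with $h_b(w)\le0$ for all $b\in A\setminus\{a\}$. For small $t>0$, the point $z'=(1-t)z+tw$ satisfies

$$h_a(z')\le t\,h_a(w)<c,\qquad h_b(z')\le(1-t)c<c\quad(b\in A\setminus\{a\}).$$

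This contradicts the choice of $z$.

The compact sets $\{z\in C:h_a(z)\le0\}$, $a\in C$, thus have the finite intersection property. A common point $x^*$ lies in $M_\beta(f)$, and it solves (EP) by Theorem 4.1 b). Finally, every solution $x$ lies in $S_{-\tau}(f)$ by Corollary 3.3, so

$$(\beta+\tau)\|x-x^*\|^2/2=f_\beta(x,x^*)-f_{-\tau}(x,x^*)\le0 .$$

Hence $x=x^*$. □

Cases a) and b) are Corollary 3.4 of [5]. Case c) with $\beta=\gamma$ contains Corollaries 3.7 and 4.3 of [5], and it asks only for quasiconcavity where the latter asks for explicit quasiconcavity.

## 5. Conclusions

Both principles of [5] follow from comparing values of the bifunction on a single segment. The main simplification is in the nonconvex cases of the classical principle, where one application of Lemma 2.2 replaces two Minty-type theorems and removes a hypothesis. Table 1 compares the tools used.

**Table 1.** Tools used in the proofs.

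| Statement | In [5] | Here |
|---|---|---|
| Theorems 3.1 b) i), 3.2 b) i) | Subdifferential sum rule and optimality conditions | One convexity inequality |
| Theorem 3.1 b) ii) | Theorems 1 and 2 of [6]; lower hemicontinuity | Lemma 2.2 and one concavity inequality |
| Theorem 3.2 b) ii) | Theorem 1 of [6], twice; lower hemicontinuity | Lemma 2.2 and rule (2) |
| Theorems 4.1 a), 4.2 c), d) | Theorem 1 of [6] | Lemma 2.2 at $t=0$ |
| Existence and uniqueness | [9], gap function derivatives, KKM theorem | One induction and compactness |
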